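\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\ensuremath{\varepsilon}}
\newcommand{\PPAD}{\textup{PPAD}}
\newcommand{\NAND}{\ensuremath{\mathsf{NAND}}}
\newcommand{\PURIFY}{\ensuremath{\mathsf{PURIFY}}}
\newcommand{\PureCircuit}{\textup{\textsc{Pure-Circuit}}}
\newcommand{\Clearing}{\ensuremath{\eps}\textup{\textsc{-CDS-Clearing}}}
\DeclareMathOperator{\dec}{dec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Hardness Proof for Approximate Clearing in\\
Financial Networks with Credit Default Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
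  We consider $\eps$-approximate clearing of financial networks with
  credit default swaps (CDSs) and no default costs. Dohn, Hansen and
  Klinkby proved this problem \PPAD-hard for
  $\eps\leq 5-2\sqrt6\approx 0.101$, under a definition that requires a
  bank to pay in full when its assets are at least $1+\eps$ times its
  liabilities. \v{C}ert\'ik extended their theorem to all constants
  $0<\eps<1$. We give a short proof for this whole range. The reduction
  from \PureCircuit\ has one bank per node and one further bank in total,
  and each gate is checked by comparing the assets and liabilities of its
  output banks. The simplification comes from letting those banks write
  CDSs. With two banks per node the argument also works without the
  requirement of full payment, for $\eps\leq 1/9$.
\end{abstract}

\section{Introduction}

How much a bank can pay depends on how much other banks pay to it.
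\emph{Clearing} a financial network means finding a consistent
\emph{recovery rate} for every bank, that is, the fraction of its
obligations that the bank meets. For networks of ordinary debts, Eisenberg
and Noe~\cite{EN} showed how to do this efficiently. Schuldenzucker, Seuken
and Battiston~\cite{SSB20} added credit default swaps (CDSs), which oblige
one bank to pay another in proportion to the shortfall of a third. They
proved that $\eps$-approximate clearing is then \PPAD-hard for some
constant $\eps>0$~\cite{SSB17}.

Explicit constants have been obtained from the \PureCircuit\ problem of
Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM}. Ioannidis,
de~Keijzer and Ventre~\cite{IKV23} reached $\eps\approx0.048$. Dohn, Hansen
and Klinkby~\cite[Theorem~1]{DHK} reached $\eps=5-2\sqrt6\approx0.101$, and
theirs is the theorem we reprove. Their notion of approximation includes a
\emph{solvency condition}: a bank whose assets are at least $1+\eps$ times
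its liabilities has recovery rate exactly~$1$. \v{C}ert\'ik~\cite{Certik}
recently observed that this condition lets a logical value travel without
error, and proved hardness for every fixed rational $0<\eps<1$. He also
showed that without the condition the threshold between hardness and
polynomial time is about $0.271$. For a restricted class of networks,
Kanellopoulos and Melissourgos~\cite{KM} give an approximation algorithm
that respects the condition.

In the reductions of~\cite{IKV23,DHK}, and in \v{C}ert\'ik's reduction for
$\eps<1$, all CDSs are written by banks too rich to default. A bank that
holds such a CDS does better when the reference bank does worse, so it acts
as an inverter. This suits the \NAND\ gate of \PureCircuit. The \PURIFY\
gate, however, must copy its input, and a bank that writes no CDS cannot do
so on its own (Appendix~\ref{app:sellers}). The \PURIFY\ gadget
of~\cite{DHK} consists of four inverters in two chains. Its analysis
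follows the error along both chains, using decoding thresholds found by
optimization and two further tuned parameters.

We instead let each output of a \PURIFY\ gate \emph{write} a CDS on the
input, backed by a small amount of cash. Such a bank is solvent when the
input is, and it collapses once the shortfall of the input is much larger
than its cash. Two of them, with different amounts of cash, already form a
\PURIFY\ gate. No gadget then has an internal bank, and no error has to be
followed through a chain. The network consists of the nodes of the circuit
and one common counterparty, all CDSs have notional~$1$, and a single
constant $\delta\leq(1-\eps)/2$ fixes the gadgets and the decoding.
Section~\ref{sec:proof} contains the complete proof for every constant
$0<\eps<1$. The only result it uses is the hardness of \PureCircuit. In
Section~\ref{sec:weak} we add one bank per node and obtain hardness for
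$\eps\leq1/9$ without the solvency condition, which again covers the range
of~\cite{DHK}.

Both hardness statements are known from~\cite{Certik}, which is the closest
earlier work; our contribution is the proof. (Our comparison with that
paper rests on the stated single-writer form of its networks, not on a
line-by-line comparison.) Several ingredients are also known. The \NAND\
gadget is from~\cite{SSB17}, and using two staggered thresholds for
\PURIFY\ goes back to~\cite{DFHM}. Asymmetric decoding was introduced
in~\cite{DHK}, and exact payment serves as a logical value
in~\cite{Certik}. Writers of CDSs that may default occur in gadgets for
exact multiplication~\cite{IKV22,DHK} and in \v{C}ert\'ik's reduction for
the threshold $0.271$. Finally, our copying bank, with no cash at all,
appears in~\cite[Appendix~A]{DHK} as part of a network that cannot be
cleared.

\section{Preliminaries}

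\subsection{Complexity Classes}

A reduction between total search problems consists of two polynomial time
maps, one taking instances forward and one taking solutions back. Numbers
are rational and written in binary. We use the class \PPAD\ of
Papadimitriou~\cite{Pap} only through Theorem~\ref{thm:pure} below.

\subsection{Financial Networks}

We work in the model of~\cite{SSB20} without default costs, in the notation
of~\cite{DHK}.

\paragraph{Banks and Contracts}
A network has a finite set $N$ of banks, and bank $i$ has \emph{external
assets} $e_i\geq0$. Its \emph{debt} to a bank $j\neq i$ is $c_{i,j}\geq0$.
For distinct $i,j,k$, the number $c_{i,j}^k\geq0$ is the \emph{notional} of
the CDS with \emph{writer}~$i$, \emph{holder}~$j$ and \emph{reference}~$k$.
Entries with a repeated index are zero.

\paragraph{Liabilities and Assets}
Given recovery rates $r\in[0,1]^N$, we call $x_k=1-r_k$ the
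\emph{shortfall} of bank~$k$. Bank $i$ owes bank $j$ the amount
$l_{i,j}=c_{i,j}+\sum_k c_{i,j}^k x_k$ and pays the fraction $r_i$ of it.
Its total \emph{liabilities} and \emph{assets} are
\[
  l_i=\sum_{j} l_{i,j}
  \qquad\text{and}\qquad
  a_i=e_i+\sum_{j} r_j\, l_{j,i} \enspace ,
\]
where the dependence on $r$ is left implicit.

\paragraph{Clearing Recovery Rates}
A network is \emph{non-degenerate} if each bank has positive external
assets or owes a positive debt. In that case $\max(a_i,l_i)>0$ for all $r$,
and the \emph{clearing recovery rate vectors} are the fixed points of
\[
  f(r)_i=\frac{a_i}{\max(a_i,l_i)} \enspace .
\]

\subsection{Computation by Financial Networks}

Our networks have a distinguished bank $s$, the \emph{hub}, which writes or
holds every contract. Every other bank $i$ has a \emph{threshold} $t>0$ and
is of one of two kinds.
\begin{itemize}
\item A \emph{buyer} with a set $U$ of references has no external assets
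  and owes the hub a debt of~$t$. For each $u\in U$ it holds a CDS of
  notional~$1$ with reference $u$, written by the hub. Thus
  \[
    a_i=r_s\sum_{u\in U}x_u \enspace , \qquad l_i=t \enspace .
  \]
\item A \emph{seller} with reference $u$ has external assets $t$ and writes
  a CDS of notional~$1$ with reference $u$, held by the hub. Thus
  \[
    a_i=t \enspace , \qquad l_i=x_u \enspace .
  \]
\end{itemize}
The references of $i$ differ from $i$ and $s$, and there are no other
contracts. Serving as a reference adds nothing to the assets or liabilities
of a bank, so these formulas hold however the banks are connected. The
network is non-degenerate whenever $e_s>0$.

\section{PPAD Hardness of Approximate Clearing}

We use the notion of approximation from~\cite[Definition~3]{DHK} unchanged.

\begin{definition}\label{def:approx}
  A vector $r\in[0,1]^N$ is an \emph{$\eps$-approximate clearing recovery
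  rate vector} if every bank $i$ satisfies $|r_i-f(r)_i|\leq\eps$ and the
  \emph{solvency condition} $a_i\geq(1+\eps)l_i\implies r_i=1$.
\end{definition}

The problem \Clearing\ asks for such a vector in a given non-degenerate
network.

\begin{theorem}\label{thm:main}
  For every constant $0<\eps<1$, and in particular for
  $0<\eps\leq5-2\sqrt6$, the problem \Clearing\ is \PPAD-hard.
\end{theorem}

For $\eps\geq1$ the all-ones vector is a solution. The vector with all
entries $1/2$ is within $1/2$ of its image under $f$, but it need not
satisfy the solvency condition, so it does not conflict with the theorem.

\subsection{Pure-Circuit}

An instance of \PureCircuit\ has a set $V$ of $n\geq1$ nodes and a set of
gates. Each gate involves three distinct nodes, and each node is an output
of exactly one gate. A solution is an assignment $z\in\{0,1,\bot\}^V$ that
satisfies all gates in the following sense.

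\begin{definition}
  A \NAND\ gate has inputs $u,v$ and output $w$. It requires $z_w=0$ if
  $z_u=z_v=1$, and $z_w=1$ if $z_u=0$ or $z_v=0$.
\end{definition}

\begin{definition}
  A \PURIFY\ gate has input $u$ and outputs $v,w$. It requires
  $z_v=z_w=z_u$ if $z_u\in\{0,1\}$. It also requires that at least one of
  $z_v,z_w$ lies in $\{0,1\}$, whatever the value of $z_u$.
\end{definition}

\begin{theorem}[Deligkas et al.\ {\cite[Theorem~2.1 and Corollary~2.2]{DFHM}}]
  \label{thm:pure}
  Finding a solution to a \PureCircuit\ instance with \NAND\ and \PURIFY\
  gates is \PPAD-complete.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a rational $\delta$ with $0<\delta\leq(1-\eps)/2$. For example,
$\delta=1/3$ works for all $\eps\leq1/3$. Given a \PureCircuit\ instance,
we take as banks its $n$ nodes and a hub $s$ with $e_s=4n$ (see
Figure~\ref{fig:gates}).
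\begin{itemize}
\item The output of a \NAND\ gate with inputs $u,v$ is a buyer with
  references $u,v$ and threshold~$\delta^2$.
\item The outputs $v,w$ of a \PURIFY\ gate with input $u$ are sellers with
  reference $u$ and thresholds $\delta^2$ and $\delta^4$, respectively.
\end{itemize}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[
      bank/.style={circle,thick,draw,minimum size=7mm},
      cds/.style={->,draw=orange,very thick},
      link/.style={draw=orange,dashed,very thick},
      debt/.style={->,draw=blue,very thick},
      cash/.style={rectangle,draw,fill=white,inner sep=2pt}]
    \node[bank] (s1) at (0,0) {$s$};
    \node[bank] (w1) at (2.4,0) {$w$};
    \node[bank] (s2) at (4.2,0) {$s$};
    \node[bank,dashed] (u1) at (1.2,1.4) {$u$};
    \node[bank,dashed] (v1) at (1.2,-1.4) {$v$};
    \draw[cds] (s1) to[bend left] coordinate[pos=.5] (m1) (w1);
    \draw[cds] (s1) to[bend right] coordinate[pos=.5] (m2) (w1);
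    \draw[link] (u1) -- (m1);
    \draw[link] (v1) -- (m2);
    \draw[debt] (w1) -- node[below] {$\delta^2$} (s2);

    \node[bank] (v2) at (7,0) {$v$};
    \node[bank] (s3) at (9.2,0) {$s$};
    \node[bank] (w2) at (11.4,0) {$w$};
    \node[bank,dashed] (u2) at (9.2,1.4) {$u$};
    \draw[cds] (v2) -- (s3);
    \draw[cds] (w2) -- (s3);
    \draw[link] (u2) -- (8.1,0);
    \draw[link] (u2) -- (10.3,0);
    \node[cash] at (7,-0.6) {$\delta^2$};
    \node[cash] at (11.4,-0.6) {$\delta^4$};
  \end{tikzpicture}
  \caption{\NAND\ (left, with the hub drawn twice) and \PURIFY\ (right).
    Orange arcs are CDSs of notional~$1$, joined to their references by
    dashed lines. The blue arc is a debt. Boxes show the external assets of
    the sellers.}
  \label{fig:gates}
\end{figure}

Let $r$ be an $\eps$-approximate clearing recovery rate vector. The hub has
$l_s\leq2n$ and $a_s\geq4n$, so $r_s=1$ by the solvency condition. We set
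$z_i=\dec(r_i)$, where
\[
  \dec(r_i)=
  \begin{cases}
    1 & \text{if } x_i=0,\\
    \bot & \text{if } 0<x_i<\delta,\\
    0 & \text{if } x_i\geq\delta.
  \end{cases}
\]

\begin{lemma}\label{lem:compare}
  If $l_i\leq\delta a_i$ then $z_i=1$, and if $a_i\leq\delta l_i$ then
  $z_i=0$.
\end{lemma}
\begin{proof}
  In the first case $a_i\geq2l_i$, since $\delta\leq1/2$, and the solvency
  condition gives $r_i=1$. In the second case $f(r)_i\leq\delta$, so
  $r_i\leq\delta+\eps\leq1-\delta$.
\end{proof}

Each conclusion in the next two paragraphs is one application of the lemma.

\paragraph{\NAND\ gadget}
Here $a_w=x_u+x_v$ and $l_w=\delta^2$. If $z_u=z_v=1$, then $a_w=0$, so
$z_w=0$. If $z_u=0$ or $z_v=0$, then $a_w\geq\delta$, so $z_w=1$.

\paragraph{\PURIFY\ gadget}
Here $a_v=\delta^2$, $a_w=\delta^4$ and $l_v=l_w=x_u$. If $z_u=1$, then
$x_u=0$, so $z_v=z_w=1$. If $z_u=0$, then $x_u\geq\delta$, so $z_v=z_w=0$.
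In every case, either $x_u\leq\delta^3$, which gives $z_v=1$, or
$x_u\geq\delta^3$, which gives $z_w=0$.

\paragraph{Completing the Reduction}
Thus $z$ satisfies every gate. The network is non-degenerate, has $n+1$
banks and at most $3n$ contracts, and its nonzero data are $1$, $\delta^2$,
$\delta^4$ and $4n$. Both the network and the decoding are computable in
polynomial time, so Theorem~\ref{thm:main} follows from
Theorem~\ref{thm:pure}. \qed

\section{Hardness Without the Solvency Condition}\label{sec:weak}

The proof in~\cite{DHK} applies the solvency condition only to well-funded
banks, while the proof above applies it at every node. This section, which
is not needed for Theorem~\ref{thm:main}, shows that sellers give a short
proof even if the condition is dropped altogether.

\begin{theorem}\label{thm:weak}
  For $0<\eps\leq1/9$ it is \PPAD-hard to find, in a non-degenerate
  network, a vector $r\in[0,1]^N$ with $\|f(r)-r\|_\infty\leq\eps$.
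\end{theorem}

Since $5-2\sqrt6=1/(5+2\sqrt6)<1/9$, this also
implies~\cite[Theorem~1]{DHK}.

\subsection{Proof of Theorem~\ref{thm:weak}}

We follow each gate by a seller that restores the signal, in the spirit of
the reset gadget of~\cite{SSB17}. The network has a hub with $e_s=4n$ and
two banks $i$ and $i'$ for each node~$i$.
\begin{itemize}
\item For a \NAND\ gate with inputs $u,v$ and output $w$, bank $w'$ is a
  buyer with references $u,v$ and threshold $32/81$.
\item For a \PURIFY\ gate with input $u$ and outputs $v,w$, banks $v'$ and
  $w'$ are sellers with reference $u$ and thresholds $2/9$ and $1/9$,
  respectively.
\item For every node $i$, bank $i$ is a seller with reference $i'$ and
  threshold $1/9$.
\end{itemize}
Suppose that $\|f(r)-r\|_\infty\leq1/9$. Then for every bank $j$ and every
$\rho\geq0$,
\begin{equation}\label{eq:weak}
  a_j\geq l_j\implies x_j\leq\tfrac19
  \qquad\text{and}\qquad
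  a_j\leq\rho\, l_j\implies x_j\geq\tfrac89-\rho \enspace .
\end{equation}
In particular $r_s\geq8/9$. For a node $i$, set $z_i=1$ if $x_i\leq1/9$,
set $z_i=0$ if $x_i\geq4/9$, and set $z_i=\bot$ otherwise.

\begin{lemma}
  If $a_{i'}\geq l_{i'}$ then $z_i=1$, and if
  $a_{i'}\leq\frac{9}{16}l_{i'}$ then $z_i=0$.
\end{lemma}
\begin{proof}
  Apply~\eqref{eq:weak} first to $i'$ and then to $i$. In the first case
  $l_i=x_{i'}\leq\frac19=a_i$, so $x_i\leq\frac19$. In the second case
  $l_i=x_{i'}\geq\frac89-\frac9{16}>\frac14$, so $a_i\leq\frac49 l_i$ and
  $x_i\geq\frac49$.
\end{proof}

\paragraph{\NAND\ gadget}
If $z_u=z_v=1$, then $a_{w'}\leq\frac29=\frac9{16}l_{w'}$, so $z_w=0$. If
$z_u=0$ or $z_v=0$, then $a_{w'}\geq\frac89\cdot\frac49=l_{w'}$, so
$z_w=1$.

\paragraph{\PURIFY\ gadget}
Both $v'$ and $w'$ have liabilities $x_u$. If $x_u\leq\frac19$, both have
assets at least $x_u$, so $z_v=z_w=1$. If $x_u\geq\frac49$, both have
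assets at most $x_u/2$, so $z_v=z_w=0$. In every case, either
$x_u\leq\frac29$, which gives $z_v=1$, or $x_u\geq\frac29$, which gives
$z_w=0$.

\paragraph{Completing the Reduction}
Again $z$ satisfies every gate, the network is non-degenerate, and both
maps take polynomial time. Theorem~\ref{thm:pure} now gives the result.
\qed

\appendix

\section{The Role of Sellers}\label{app:sellers}

Nothing in this appendix is used above. We first show that a bank must
write a CDS in order to copy a value by itself, when input and output are
decoded by the same intervals $[0,g]$ and $[h,1]$.

\begin{proposition}
  Let $\eps>0$ and $0\leq g<h\leq1$. Let $u$ and $v$ be distinct banks of a
  non-degenerate network, where $v$ writes no CDS, and fix the recovery
  rates of all other banks. Then the conditions of
  Definition~\ref{def:approx} at $v$ cannot enforce both
  $r_u\geq h\implies r_v\geq h$ and $r_u\leq g\implies r_v\leq g$.
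\end{proposition}
\begin{proof}
  The liabilities $l_v$ are constant. If they are zero, then $r_v=1$ and
  the second implication fails. Otherwise $a_v/l_v=\varphi(r_u)$ for a
  function $\varphi$ that is nonnegative on $[0,1]$, and affine because the
  three banks of a CDS are distinct. Both $\min(1,\varphi(r_u))$ and
  $\min(1,\varphi(r_u)+\eps)$ are permitted values of $r_v$. The first
  implication therefore requires $\varphi(h)\geq h$. With
  $\varphi(0)\geq0$ this gives $\varphi(g)\geq g$, so at $r_u=g$ a value
  $r_v>g$ is permitted.
\end{proof}

\paragraph{A Single Writer}
Hardness for a single well-funded writer, as in~\cite{Certik}, can be
recovered by putting internal banks back. In Section~\ref{sec:proof},
consider a seller $i$ with reference $u$ and threshold~$t$. Add a buyer
$i'$ with reference $u$ and threshold $t$, and turn $i$ into a buyer with
reference $i'$ and threshold $\delta^2$. We still have $l_s\leq2n$. By two
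applications of Lemma~\ref{lem:compare}, $x_u\leq\delta t$ implies $z_i=1$,
and $t\leq\delta x_u$ implies $z_i=0$. These are the only properties of the
seller that the proof uses.

\paragraph{Banks Without Liabilities}
A seller has no liabilities when $x_u=0$, but the proof of
Theorem~\ref{thm:main} does not depend on this. Let every seller also owe
the hub a debt of $\delta^5$. The outputs of a \PURIFY\ gate then have the
common liabilities $y=x_u+\delta^5$. If $x_u=0$, then
$y=\delta a_w\leq\delta a_v$, so $z_v=z_w=1$. The other cases go through
with $y$ in place of $x_u$.

\end{document}
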